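# A Short Proof of the Existence of the Adversarial Bayes Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Frank and Mohri proved that the adversarial zero-one risk on $\mathbb R^d$ has a minimizer for every norm, provided that one of the two classes has a density. They also showed that either the minimizer or its complement can be chosen pseudo-certifiably robust. We prove the whole theorem in under a page, by adapting a classical proof of the Hahn decomposition. The only tools are additivity, monotone continuity and inner regularity of finite Borel measures. The proof does not use the density assumption, and it produces Borel minimizers. It also applies to other perturbations, including rotations and elementwise scaling.

## 1 Introduction

A small, carefully chosen change to an input can alter the prediction of a neural network (Szegedy et al., 2014). The *adversarial zero-one loss* accounts for this by counting a point as correctly classified only if the whole $\epsilon$-ball around it receives the correct label. A minimizer of the resulting risk is called an *adversarial Bayes classifier*.

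Why should one exist? The ordinary Bayes classifier is found by choosing the better label at each point, but an adversary couples the choices at nearby points. Existing proofs deal with this coupling through a compactness theorem or through duality and minimax theory. Further work is then needed to turn the limit or the dual solution into a set with the desired properties.

We avoid both routes by optimizing over the two sets of points that are to be classified robustly. The objective is then a sum of two measures, and the constraint survives taking an intersection in one coordinate and a union in the other. Almost optimal solutions can therefore be merged, at a cost no greater than the sum of their errors. Choosing summable errors gives an exact optimum. The classifier is a union of balls centered at the points of one optimal set, so it is pseudo-certifiably robust by construction.

Section 2 reviews earlier proofs and the ideas we borrow, and Section 3 fixes notation. Section 4 contains the theorem and its complete proof. Section 5 discusses measurability and Section 6 treats other perturbations. Appendix A gives an example that explains our measurability convention; the proof does not depend on it.

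## 2 Related Work

Awasthi et al. (2021, Theorem 1) use the direct method of the calculus of variations. They extract a subsequence of sets that converges in the Painlevé–Kuratowski sense. To obtain almost everywhere convergence of the expanded sets, they show with the Lebesgue differentiation theorem that certain boundaries are null. This step is the reason for their absolute continuity assumption. Pseudo-certifiable robustness comes from a separate study of repeated expansions and erosions.

Bhagoji et al. (2019) study the optimal adversarial risk through optimal transport duality. Pydi and Jog (2021) use optimal transport and Choquet capacities to prove a minimax theorem, with attainment when both classes have densities. Frank and Niles-Weed (2023a) prove existence and minimax theorems for surrogate risks by Fenchel–Rockafellar duality. For the zero-one loss, Frank and Niles-Weed (2023b) obtain a Borel minimizer for arbitrary distributions as part of a minimax theorem. García Trillos et al. (2023) also obtain one. They approximate the adversary's cost by continuous costs, solve multimarginal transport duals, pass to the limit and threshold a soft classifier. Thus Borel minimizers were already known to exist without absolute continuity. Our contribution is the elementary proof.

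For open balls, Bungert et al. (2023) prove existence by relaxing to essential suprema, applying weak-$*$ compactness and constructing suitable representatives. They also observe that the adversarial risk is submodular, and deduce that unions and intersections of minimizers are minimizers; see also Frank (2024). This observation is the closest precedent in the adversarial literature for our inequality (3). We apply the idea to *approximate* optimizers, where it yields existence itself.

Two further ingredients are borrowed. The formulation in terms of separated sets is, up to the treatment of distance exactly $2\epsilon$, that of Yang et al. (2020), who take the existence of optimal sets as given. Taking the $\limsup$ of sets with summable errors is a classical way to prove the Hahn decomposition theorem, a theorem that extends to $\sigma$-lattices of sets (Johansen, 1967). Our Lemma 1 can also be viewed as dual attainment for a transport problem with a zero-one cost, a subject treated generally by Kellerer (1984). We do not invoke any of these results.

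## 3 Problem Setup

Let $\mathcal D$ be a Borel probability distribution on $\mathbb R^d\times\{-1,+1\}$, with marginal $\mathbb P$ on $\mathbb R^d$ and conditional probability $\eta(\mathbf x)=\mathcal D(Y=+1\mid\mathbf x)$. Define finite Borel measures by $d\mathbb P_1=\eta\,d\mathbb P$ and $d\mathbb P_0=(1-\eta)\,d\mathbb P$. Their total masses sum to $1$.

Fix any norm and any $\epsilon\ge0$, and write
$$\overline B_\epsilon(\mathbf x)=\{\mathbf z:\|\mathbf z-\mathbf x\|\le\epsilon\},\qquad A^\epsilon=A\oplus\overline B_\epsilon(\mathbf 0)=\bigcup_{\mathbf a\in A}\overline B_\epsilon(\mathbf a).$$
We identify a classifier with the set $A$ on which it predicts $+1$. Its *adversarial risk* is
$$R^\epsilon(A)=\mathbb P_0(A^\epsilon)+\mathbb P_1\big((A^C)^\epsilon\big).\tag{1}$$
For an arbitrary set $Z$, we read $\mathbb P_i(Z)$ as the outer measure $\inf\{\mathbb P_i(U):U\supset Z,\ U\text{ Borel}\}$. Outer measure extends the completion of $\mathbb P_i$. Hence (1) is defined for every $A$, and it equals the usual integral
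$$\int(1-\eta)\mathbf 1_{A^\epsilon}+\eta\,\mathbf 1_{(A^C)^\epsilon}\,d\mathbb P$$
whenever $A^\epsilon$ and $(A^C)^\epsilon$ are measurable. The *universal $\sigma$-algebra* $\mathscr U(\mathbb R^d)$ consists of the sets that are measurable for the completion of every finite Borel measure. It contains the Borel sets.

The conditions $S^\epsilon\cap A=\emptyset$ and $S\cap A^\epsilon=\emptyset$ both say that no point of $S$ is within distance $\epsilon$ of a point of $A$. Applying this to $S,A$ and to $T,A^C$ gives, for all sets $S,T,A$,
$$T^\epsilon\subset A\subset(S^\epsilon)^C\quad\Longleftrightarrow\quad A^\epsilon\subset S^C\ \text{ and }\ (A^C)^\epsilon\subset T^C.\tag{2}$$

## 4 Main Results

**Definition 1** (Awasthi et al., 2021). A set $A$ is *pseudo-certifiably robust* if each of its points lies in a closed $\epsilon$-ball contained in $A$.

Every set of the form $T^\epsilon$ has this property, since it is a union of closed $\epsilon$-balls.

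**Theorem 1.** *For every distribution $\mathcal D$, every norm and every $\epsilon\ge0$, there are Borel sets $A_-\subset A_+$ that minimize $R^\epsilon$ over all subsets of $\mathbb R^d$, and in particular over $\mathscr U(\mathbb R^d)$, such that $A_-$ and $A_+^C$ are pseudo-certifiably robust.*

This contains Theorem 1 of Awasthi et al. (2021), which assumes in addition that $\mathbb P_0$ or $\mathbb P_1$ is absolutely continuous with respect to Lebesgue measure.

### 4.1 Proof strategy

Call a pair $(S,T)$ of Borel sets *separated* if $S^\epsilon\cap T^\epsilon=\emptyset$, that is, if
$$\overline B_\epsilon(\mathbf s)\cap\overline B_\epsilon(\mathbf t)=\emptyset\qquad\text{for all }\mathbf s\in S,\ \mathbf t\in T.$$
This is the condition under which one classifier can robustly predict $-1$ on $S$ and $+1$ on $T$. Define the *weight* of a pair, and the optimal weight, by
$$w(S,T)=\mathbb P_0(S)+\mathbb P_1(T),\qquad M=\sup_{(S,T)\text{ separated}}w(S,T)\in[0,1].$$

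**Lemma 1.** *Some separated pair has weight $M$.*

We show that every classifier has risk at least $1-M$, and that expanding an optimal pair gives classifiers with exactly this risk.

### 4.2 Formal Proof of Theorem 1

*Lower bound.* Let $A$ be any set, and let $U\supset A^\epsilon$ and $V\supset(A^C)^\epsilon$ be Borel. By (2), the pair $(U^C,V^C)$ is separated, so
$$\mathbb P_0(U)+\mathbb P_1(V)=1-w(U^C,V^C)\ge1-M.$$
Taking the infimum over $U$ and $V$ gives $R^\epsilon(A)\ge1-M$.

*Attainment.* Take $(S,T)$ from Lemma 1. Finite Borel measures on $\mathbb R^d$ are inner regular: every Borel set contains a countable union of compact sets with the same measure (Folland, 1999, Theorem 7.8). Shrinking $S$ and $T$ keeps them separated, so we may assume that both are $\sigma$-compact. Set
$$A_-=T^\epsilon,\qquad A_+=(S^\epsilon)^C.$$
These sets are Borel, because $K^\epsilon$ is compact whenever $K$ is. Both $A_-$ and $A_+^C$ are unions of closed $\epsilon$-balls, hence pseudo-certifiably robust. Separation says that $A_-\subset A_+$. By (2), every $A$ with $A_-\subset A\subset A_+$ satisfies
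$$R^\epsilon(A)\le\mathbb P_0(S^C)+\mathbb P_1(T^C)=1-M.$$
In particular, $A_-$ and $A_+$ are minimizers. $\qquad\blacksquare$

### 4.3 Proof of Lemma 1

If $(S,T)$ and $(S',T')$ are separated, then so are
$$(S\cap S',\,T\cup T')\qquad\text{and}\qquad(S\cup S',\,T\cap T'),$$
since any $(\mathbf s,\mathbf t)$ drawn from either new pair lies in $S\times T$ or in $S'\times T'$. By additivity, the weights of the two new pairs sum to $w(S,T)+w(S',T')$. The second has weight at most $M$, so
$$w(S\cap S',\,T\cup T')\ \ge\ w(S,T)-\big(M-w(S',T')\big).\tag{3}$$

Choose separated pairs $(S_n,T_n)$ with $w(S_n,T_n)\ge M-2^{-n}$. By (3) and induction on $k\ge N$,
$$w\Big(\bigcap_{n=N}^kS_n,\ \bigcup_{n=N}^kT_n\Big)\ \ge\ M-\sum_{n=N}^k2^{-n}\ \ge\ M-2^{1-N}.$$
Let $k\to\infty$ and then $N\to\infty$. Each limit is along monotone sequences of sets, and the measures are finite. Thus the Borel sets
$$S_*=\bigcup_{N\ge1}\bigcap_{n\ge N}S_n,\qquad T_*=\bigcap_{N\ge1}\bigcup_{n\ge N}T_n$$
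satisfy $w(S_*,T_*)\ge M$.

A point $\mathbf s\in S_*$ lies in all but finitely many $S_n$, and a point $\mathbf t\in T_*$ lies in infinitely many $T_n$. So $(\mathbf s,\mathbf t)\in S_n\times T_n$ for some $n$. Therefore $(S_*,T_*)$ is separated, and its weight is $M$. $\qquad\blacksquare$

This completes the proof of Theorem 1. Awasthi et al. (2021) remark that their argument also gives information about minimizing sequences. The same conclusion follows from ours.

**Corollary 1.** *Every minimizing sequence $A_n$ of $R^\epsilon$ has a subsequence whose $\limsup$ is a minimizer.*

*Proof.* Pass to a subsequence with $R^\epsilon(A_n)<1-M+2^{-n}$. As in the lower bound, there are separated pairs with $w(S_n,T_n)\ge M-2^{-n}$ and $T_n^\epsilon\subset A_n\subset(S_n^\epsilon)^C$. Form $(S_*,T_*)$ as above. The $\epsilon$-ball around a point of $T_*$ is contained in infinitely many $A_n$, while the $\epsilon$-ball around a point of $S_*$ meets only finitely many. Hence $T_*^\epsilon\subset\limsup A_n\subset(S_*^\epsilon)^C$, and (2) gives $R^\epsilon(\limsup A_n)\le1-M$. $\qquad\blacksquare$

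## 5 Addressing Measurability

Outer measure serves only to let every set compete in Theorem 1. The risks of our minimizers are ordinary integrals, as one can see directly.

Let $(S,T)$ be the $\sigma$-compact pair of Section 4.2. For $A_-\subset A\subset A_+$, we have
$$(A_-)^\epsilon\subset A^\epsilon\subset S^C,\qquad(A_+^C)^\epsilon\subset(A^C)^\epsilon\subset T^C,$$
and the sets at the ends of both chains are Borel. Since $R^\epsilon(A_-)=R^\epsilon(A_+)=\mathbb P_0(S^C)+\mathbb P_1(T^C)$, the ends of the first chain have equal $\mathbb P_0$-measure, and the ends of the second have equal $\mathbb P_1$-measure. Consequently,
$$(1-\eta)\mathbf 1_{A^\epsilon}+\eta\,\mathbf 1_{(A^C)^\epsilon}=(1-\eta)\mathbf 1_{S^C}+\eta\,\mathbf 1_{T^C}\qquad\mathbb P\text{-a.e.}$$
The left side is therefore measurable for the completion of $\mathbb P$, and its integral is $1-M$.

Awasthi et al. (2021) restrict this completion to $\mathscr U(\mathbb R^d)$. The restriction changes nothing for Borel classifiers such as $A_-$ and $A_+$. If $A$ is Borel, then $A^\epsilon$ is a continuous image of the Borel set $A\times\overline B_\epsilon(\mathbf 0)$, and likewise for $(A^C)^\epsilon$. Such images are analytic, and analytic sets are universally measurable by Lusin's theorem (Bertsekas and Shreve, 1996, Corollary 7.42.1).

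To define the risk on all of $\mathscr U(\mathbb R^d)$, Awasthi et al. (2021, Theorem 3) assert that this $\sigma$-algebra is closed under $A\mapsto A^\epsilon$. We do not use that assertion, and Appendix A shows that it fails for the $\ell_\infty$ norm on $\mathbb R^3$. Their existence theorem is unaffected. By Theorem 1, it holds whether one admits only the sets whose risk integral is defined or admits all sets through (1).

## 6 Alternative Models of Perturbations

The proof uses very little about balls. Let $X$ be a $\sigma$-compact metric space, with Borel measures $\mathbb P_0,\mathbb P_1$ whose masses sum to $1$. Suppose that the adversary may move $x$ to $z$ exactly when $(x,z)$ belongs to a given set $\Gamma\subset X\times X$. Write $\Gamma(S)$ for the set of points reachable from $S$, and $\Gamma^{-1}(A)$ for the set of points that can be moved into $A$. The adversarial risk is
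$$R^\Gamma(A)=\mathbb P_0\big(\Gamma^{-1}(A)\big)+\mathbb P_1\big(\Gamma^{-1}(A^C)\big).$$

**Theorem 2.** *If $\Gamma$ is $\sigma$-compact, there are sets $S,T$ such that $\Gamma(T)$ and $\Gamma(S)^C$ are Borel and minimize $R^\Gamma$ over all subsets of $X$.*

*Proof.* Call a Borel pair $(S,T)$ separated if $\Gamma(S)\cap\Gamma(T)=\emptyset$. This is still a condition on the individual points of $S\times T$, so the proof of Lemma 1 is unchanged. Relation (2) becomes
$$\Gamma(T)\subset A\subset\Gamma(S)^C\quad\Longleftrightarrow\quad\Gamma^{-1}(A)\subset S^C\ \text{ and }\ \Gamma^{-1}(A^C)\subset T^C.$$
Finite Borel measures on a $\sigma$-compact metric space are inner regular. If $T$ is $\sigma$-compact, then so is $\Gamma(T)$, which is a projection of $\Gamma\cap(T\times X)$. The argument of Section 4.2 now applies. $\qquad\blacksquare$

**Example 1** (Scaling and rotations). For a compact set $\mathcal G$ of $d\times d$ matrices, the relation $\{(\mathbf x,G\mathbf x):\mathbf x\in\mathbb R^d,\ G\in\mathcal G\}$ and its inverse are $\sigma$-compact. This covers elementwise scaling and small rotations, the two models that Awasthi et al. (2021, Section 6) left open.

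**Example 2** (Open balls and strings). The relation $\|\mathbf x-\mathbf z\|<\epsilon$ on $\mathbb R^d$ is $\sigma$-compact. So is every relation on the countable discrete space of finite strings over a finite alphabet.

## 7 Conclusion

The ordinary Bayes classifier is a positive set in a Hahn decomposition of $\mathbb P_1-\mathbb P_0$. In other words, it comes from maximizing $\mathbb P_0(S)+\mathbb P_1(T)$ over disjoint pairs. The adversarial Bayes classifier comes from the same problem over separated pairs, and it exists for the same elementary reason. The argument is specific to two classes, since inequality (3) balances a union in one class against an intersection in the other.

## References

P. Awasthi, N. S. Frank, and M. Mohri. On the existence of the adversarial Bayes classifier (extended version). arXiv:2112.01694, 2021. Theorem numbers refer to the corrected version.

D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Athena Scientific, 1996.

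A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

L. Bungert, N. García Trillos, and R. Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 2023. arXiv:2111.13613.

G. B. Folland. *Real Analysis*. Second edition, Wiley, 1999.

N. S. Frank. A notion of uniqueness for the adversarial Bayes classifier. arXiv:2404.16956, 2024.

N. S. Frank and J. Niles-Weed. Existence and minimax theorems for adversarial surrogate risks in binary classification. arXiv:2206.09098, revised 2023a.

N. S. Frank and J. Niles-Weed. The adversarial consistency of surrogate risks for binary classification. *NeurIPS*, 2023b. arXiv:2305.09956.

N. García Trillos, M. Jacobs, and J. Kim. On the existence of solutions to adversarial training in multiclass classification. arXiv:2305.00075, 2023.

E. Grzegorek. Solution of a problem of Banach on $\sigma$-fields without continuous measures. *Bull. Acad. Polon. Sci. Sér. Sci. Math.*, 28:7–10, 1980.

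S. Johansen. The descriptive approach to the derivative of a set function with respect to a $\sigma$-lattice. *Pacific J. Math.*, 21:49–58, 1967.

H. G. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete*, 67:399–432, 1984.

M. S. Pydi and V. Jog. The many faces of adversarial risk. *NeurIPS*, 2021. arXiv:2201.08956.

C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus. Intriguing properties of neural networks. *ICLR*, 2014.

Y.-Y. Yang, C. Rashtchian, Y. Wang, and K. Chaudhuri. Robustness for non-parametric classification: A generic attack and defense. *AISTATS*, 2020. arXiv:1906.03310.

## Appendix A: The Measurability of $A^\epsilon$

This appendix explains why a convention such as (1) is needed when minimizing over $\mathscr U(\mathbb R^d)$. It plays no part in the proofs above.

**Proposition 1.** *For the $\ell_\infty$ norm on $\mathbb R^3$ and $\epsilon=1$, there is a set $A\in\mathscr U(\mathbb R^3)$ with $A^\epsilon\notin\mathscr U(\mathbb R^3)$.*

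*Proof.* A set is *universally null* if it is null for every atomless finite Borel measure. By a theorem of Grzegorek (1980), which holds in ZFC, there are sets $Y,Z\subset[0,1]$ of equal cardinality such that $Y$ is universally null and $Z$ is not Lebesgue measurable. Choose a bijection $g\colon Z\to Y$ and put
$$A=\{(t,-t,g(t)):t\in Z\}.$$

Let $\nu$ be a finite Borel measure on $\mathbb R^3$, and let $\lambda$ be its third marginal. After removing the countably many atoms of $\lambda$, the set $Y$ is contained in a $\lambda$-null Borel set $N$. Since $g$ is injective, all but countably many points of $A$ lie in the $\nu$-null set $\mathbb R^2\times N$. As $\nu$ was arbitrary, $A\in\mathscr U(\mathbb R^3)$.

Now let $p(s)=(1+s,1-s,0)$ for $s\in[0,1]$. For $t\in Z$,
$$\|p(s)-(t,-t,g(t))\|_\infty=1+|s-t|,$$
so $p^{-1}(A^\epsilon)=Z$. If $A^\epsilon$ were measurable for the completion of the image of Lebesgue measure under $p$, then $Z$ would be Lebesgue measurable. Hence $A^\epsilon\notin\mathscr U(\mathbb R^3)$. $\qquad\blacksquare$
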